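# How Many Paths Does Collaborative Edge Inference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative edge inference, the layers of a deep neural network (DNN) are distributed along a path from a mobile device to an edge server. Learning algorithms for this problem choose from a short list of candidate paths, although the network may contain exponentially many. We ask how long the list must be so that every DNN has a listed path whose delay is within a given factor of optimal. Suppose that links are symmetric and the server is the fastest node. We prove that the best factor that $G$ paths can guarantee is exactly
$$\min_{a>1}\frac{a+1}{G(1-a^{-1/G})}.$$
This equals $3+2\sqrt2$ for one path and decreases to $\gamma\approx3.591$, the root of $\gamma\ln\gamma=\gamma+1$. The limit is a sharp threshold. On $n$ nodes, $n$ paths achieve $\gamma$. Every fixed factor strictly between $1$ and $\gamma$ requires $2^{\Theta(\min\{n,\log\rho\})}$ paths in the worst case, where $\rho$ is the ratio of server speed to device speed. We also prove that $\gamma$ is the exact price of keeping one path for a whole task sequence, and that never switching paths attains the optimal worst-case competitive ratio for every positive switching cost. The results extend, with exact constants, to asymmetric links.

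## I. Introduction

A mobile device that cannot run a DNN quickly can hand consecutive groups of layers to relays and to an edge server. The best route depends on the DNN. A model that compresses its input early benefits from a nearby relay, while a model dominated by computation benefits from reaching a fast node directly. A deep model can face a different trade-off at every stage.

Huang, Zhang and Xu [1] formulated the joint choice of a path and a layer assignment as a bandit problem. Their learner is given $G$ paths, serves tasks whose DNNs may vary, and pays whenever it changes paths. It keeps separate estimates for each path and is compared with the best single path in hindsight. This leaves a prior question unanswered: how much is lost by restricting attention to $G$ paths, or to one?

Three features make the question nontrivial. **First**, the list must serve DNNs of every depth and shape, and their optimal paths can be exponentially numerous. **Second**, all layers of a task share one path, so a list with a good path for each layer may have no good path for the task. **Third**, switching costs couple successive tasks.

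We determine the worst-case loss exactly. Our contributions are as follows.

- We find the optimal factor $\alpha_G$ for every list size $G$ and every bound on link asymmetry. A list attaining it can be built from the link rates and the ranking of the node speeds, with no knowledge of the DNNs (Theorem 1).
- We prove that $\gamma=\lim_G\alpha_G$ is a sharp threshold. A constant number of paths suffices above it, and $n$ suffice at it. Below it, we determine the required number up to a constant factor in the exponent (Theorem 2).
- We show that the fixed-path benchmark of [1], even when taken over all paths, loses exactly a factor $\gamma$ in the worst case against per-task routing. We also determine the optimal deterministic and randomized competitive ratios under switching costs (Theorem 3).

**Table I. Optimal worst-case factor for symmetric links (rounded)**

| Number of paths | 1 | 2 | 4 | 8 | from $n$ up to $2^{o(n)}$ | $2^{n-2}$ |
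|---|---|---|---|---|---|---|
| Factor | 5.828 | 4.722 | 4.160 | 3.877 | 3.591 | 1 |

## II. Related Work

**Collaborative Edge Inference.** Partitioning between two devices was studied in [2]. Jung and Lee [3] reduce routing and placement for a given DNN to routing in a layered graph. Recent papers treat multi-hop splitting [4] and capacity provisioning [5]. These works optimize for specified models. The closest work is [1], whose delay model we adopt. It proves that optimal assignments use non-increasing data sizes and non-decreasing speeds, and Section IV builds on those two observations. We know of no earlier guarantee for a list of paths chosen before the DNN is known.

**Geometric Search.** Our construction uses geometrically growing radii with a random shift, a classical device in linear search [6], [7], minimum latency [8] and online bidding [9]. The constant $3.591$ appears in [8], and the case $G=\infty$ of Lemma 3 is the standard lower-bound argument for such problems. Angelopoulos and Simon [10] asked about search with few random bits, and [11] determines the optimal ratio on the line for uniform mixtures of $2^k$ strategies. We need a related bound for a different cost and arbitrary mixture weights, so we prove it in full.

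**Portfolios and Advice.** Small solution sets that serve many objectives are studied as approximate Pareto sets [12] and as portfolios [13]. In particular, [13] proves that one tour can approximate all symmetric monotone norms of the visit times within $5.83$, the same constant as our upper bound for one path. The proof of Theorem 2 uses the grid rounding of [12], after a detour step that removes all dependence on link rates.

Choosing from a list also resembles receiving advice. For a single search target, a few bits of advice beat randomization [14]. Mikkelsen [15] showed that sublinear advice does not beat randomization for repeatable online problems. Our lower bound applies this direct-product idea to the layers of one DNN.

## III. System Model

### A. Network and Delay

The network is a directed graph with $n$ nodes, including a mobile device $o$ and a server $z\ne o$. Node $v$ has speed $p_v>0$. A link with rate $b_e\in(0,\infty)$ has *length* $1/b_e$, and $\ell(u,v)$ denotes the shortest distance from $u$ to $v$. Fix $\kappa>0$. A *$\kappa$-network* satisfies two assumptions.

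- **A1 (Fast server).** $p_z\ge p_v$ for all $v$. We write $\rho=p_z/p_o$.
- **A2 (Bounded asymmetry).** $\ell(v,o)\le\kappa\,\ell(o,v)<\infty$ for all $v$.

A connected network with symmetric links satisfies A2 with $\kappa=1$. Section V-D examines what happens without either assumption.

A *path* $g=(g_0,\dots,g_m)$ is a walk from $o$ to $z$, and $x_i$ is the length of its prefix ending at position $i$. Allowing repeated nodes is only a convenience: Proposition 2 translates our results to acyclic graphs, as used in [1].

A *task* $A$ has $L\ge1$ layers, input size $s_0\ge0$, workloads $c_l\ge0$ and output sizes $s_l\ge0$. An assignment is a sequence of positions $0=f(0)\le f(1)\le\dots\le f(L+1)=m$, with layer $l$ executed at position $f(l)$. The delay of $A$ on $g$ is
$$d(g,A)=\min_f\left\{\sum_{l=0}^{L}s_l\big(x_{f(l+1)}-x_{f(l)}\big)+\sum_{l=1}^{L}\frac{c_l}{p_{g_{f(l)}}}\right\},\tag{1}$$
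and $d^*(A)=\inf_g d(g,A)$. Scaling all sizes and workloads by a constant scales every delay by that constant.

Under A1, cutting a path at its first visit to $z$ cannot increase (1). Whenever A1 holds, we assume that paths are cut in this way.

### B. Problem Formulation

A set $\mathcal G$ of paths is an *$\alpha$-cover* if
$$\min_{g\in\mathcal G}d(g,A)\le\alpha\,d^*(A)\qquad\text{for every task }A.$$
The set may depend on the network but not on the task.

**Objective**: Determine $N_\kappa(\alpha;n,\rho)$, the least integer $N$ such that every $\kappa$-network with at most $n$ nodes and speed ratio at most $\rho$ has an $\alpha$-cover of size at most $N$.

## IV. Structural Results of Optimal Delay

Fix a total order $\preceq$ on the nodes that sorts them by non-decreasing speed and puts $z$ last. The *profile* of a path $g$ is
$$X_g(v)=\min\{x_i: g_i\succeq v\}.$$
It measures how far $g$ travels before meeting a node ranked at least as high as $v$. Every path satisfies
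$$X_g(v)\ge r(v):=\min_{u\succeq v}\ell(o,u).\tag{2}$$

For a task, put $\bar s_l=\min_{j\le l}s_j$ for $0\le l\le L$, put $\bar s_{L+1}=0$, and let $\sigma_l=\bar s_{l-1}-\bar s_l\ge0$. Our first result shows that the delay depends on a path only through its profile.

**Proposition 1.** *Under A1,*
$$d(g,A)=\min_{u_1\preceq\dots\preceq u_L\preceq u_{L+1}=z}\left\{\sum_{l=1}^{L+1}\sigma_lX_g(u_l)+\sum_{l=1}^L\frac{c_l}{p_{u_l}}\right\},\tag{3}$$
*where the $u_l$ range over all nodes of the network.*

*Proof.* For any numbers $y_0=0,y_1,\dots,y_{L+1}$, summation by parts gives
$$\sum_{l=0}^L\bar s_l(y_{l+1}-y_l)=\sum_{l=1}^{L+1}\sigma_ly_l.\tag{4}$$

Given an assignment $f$, let $u_l$ be the $\preceq$-largest node in positions $0,\dots,f(l)$. Then $X_g(u_l)\le x_{f(l)}$ and $p_{u_l}\ge p_{g_{f(l)}}$. Since $s_l\ge\bar s_l$, identity (4) shows that the cost of $f$ is at least the right side of (3).

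Conversely, given $(u_l)$, let $\pi_l$ be the first position holding a node $\succeq u_l$, and let $\pi_0=0$. Put
$$S=\{0\le l\le L:s_l=\bar s_l\}\cup\{L+1\},\qquad e(l)=\min\{j\in S:j\ge l\},$$
and use the assignment $f(l)=\pi_{e(l)}$. Layer $l$ runs on a node $\succeq u_l$. If $l\notin S$, then $f(l)=f(l+1)$ and the output of layer $l$ is not transmitted. If $j\in S$ and $j\le L$, then $\bar s_l=s_j$ for $j\le l<e(j+1)$, so the $j$-th transmission costs
$$s_j\big(x_{\pi_{e(j+1)}}-x_{\pi_j}\big)=\sum_{l=j}^{e(j+1)-1}\bar s_l\big(x_{\pi_{l+1}}-x_{\pi_l}\big).$$
By (4), the total transmission time is $\sum_l\sigma_lX_g(u_l)$. ∎

Our second result reduces the network to an acyclic one. The *overlay* has the nodes $v\succeq o$ and a link of length $\ell(u,v)$ from $u$ to $v$ whenever $u\prec v$. The *records* of a path are $o$ and the nodes that exceed, in the order $\preceq$, all nodes before them on the path.

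**Proposition 2.** *For each network path there is an overlay path with no larger delay on any task, and conversely. Hence the network and its overlay have the same optimal delays and the same minimum cover sizes. In particular, $d^*(A)$ is attained, and there is a $1$-cover of size at most $2^{n-2}$.*

*Proof.* The records of a network path form an overlay path. The first node $\succeq v$ on the network path is a record, and the overlay path reaches it no later. Conversely, replacing each link of an overlay path by a shortest route gives a network path whose profile is no larger. Proposition 1 turns both profile comparisons into delay comparisons. Finally, an overlay path is determined by its set of intermediate nodes. ∎

## V. Selecting the Candidate Paths

### A. The Threshold Constants

For integers $G\ge1$, define
$$\alpha_G=\min_{a>1}\frac{a+\kappa}{G(1-a^{-1/G})},\qquad \alpha_\infty=\gamma=\min_{a>1}\frac{a+\kappa}{\ln a}.\tag{5}$$
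Differentiation gives $\alpha_1=(1+\sqrt{1+\kappa})^2$. It also shows that the second minimum is attained at $a=\gamma$, where $\gamma\ln\gamma=\gamma+\kappa$.

### B. Geometric Path Algorithm

Let $h(t)$ be the $\preceq$-largest node $v$ with $\ell(o,v)\le t$. Thus $h(t)=o$ for small $t$ and $h(t)=z$ for large $t$. Fix one shortest route for each ordered pair of nodes.

> **Algorithm 1: Geometric Path**
>
> 1. **Input**: a base $a>1$ and a shift $\xi\in[0,1)$.
> 2. **Initialization**: Set $t_k=a^{k+\xi}$ for $k\in\mathbb Z$. Choose $k$ with $h(t_k)=o$, and start the path at $o$.
> 3. **While** $h(t_k)\ne z$: append the shortest route from $h(t_k)$ to $h(t_{k+1})$, and increase $k$ by one.
> 4. **Return** the path $P_\xi$, cut at its first visit to $z$.

**Shift Selection**: For finite $G$, take the base attaining $\alpha_G$ and draw $\xi$ uniformly from $\{0,1/G,\dots,(G-1)/G\}$. For $G=\infty$, take $a=\gamma$ and draw $\xi$ uniformly from $[0,1)$. Let $\mathcal D_G$ be the resulting distribution of $P_\xi$. The candidate list is its support.

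### C. Approximation Analysis

The analysis rests on four lemmas. Proofs of the lemmas and theorems are in the Appendix. The first lemma concerns the constants, and the second gives the guarantee of Algorithm 1.

**Lemma 1.** *The function*
$$\psi(\theta)=\max_{\Delta\ge0}\frac{1-e^{-\theta\Delta}}{\kappa+e^\Delta}$$
*is increasing and concave on $[0,\infty)$, with $\psi(0)=0$. For finite $G$,*
$$\alpha_G=\frac1{G\psi(1/G)},\qquad \gamma+\frac{1+\kappa}{2G}\le\alpha_G\le\gamma+\frac{\gamma+\kappa}{G}.$$

**Lemma 2.** *For every $\kappa$-network, every $G\le\infty$ and every task $A$,*
$$\mathbb E_{g\sim\mathcal D_G}\,d(g,A)\le\alpha_G\,d^*(A).$$
*The support of $\mathcal D_G$ has at most $\min\{G,n\}$ paths.*

For the converse, define a *bid sequence* for $R>1$ to be a sequence $1\le y_1<\dots<y_m$ in which $y_m$ is the only term that is at least $R$. Its cost at a target $u\in[1,R]$ is
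$$Y(u)=y_1+\sum_{i:\,y_i<u}(\kappa y_i+y_{i+1}).\tag{6}$$
Equivalently, each bid below $u$ is paid $1+\kappa$ times, and the first bid that reaches $u$ is paid once.

**Lemma 3.** *Let $G\le\infty$ and $\beta<\alpha_G$. There is $R_0$ such that the following holds for all $R\ge R_0$. If $F$ is a finite convex combination of the costs of at most $G$ bid sequences for $R$, then $F(u)>\beta u$ for some $u\in[1,R]$.*

Lemma 3 concerns the *average* of $G$ strategies, whereas a task may use the *best* listed path. For shallow tasks this difference is decisive. If $L=1$ and $s_1=0$, only one profile value enters (3). By (7) in the Appendix, the best of $G$ shifts then achieves the factor $a^{1/G}(a+\kappa)/(a-1)$, which tends to $1$ when $a=G\to\infty$. The next lemma lets us remove this advantage by giving each layer its own independent target.

**Lemma 4.** *Let $G\le\infty$, $0<\beta<\alpha_G$ and $0<\epsilon<1$. There are an integer $H\geq 1$ and a number $M>1$ such that, for every $K\ge1$, one can construct:*

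- *a $\kappa$-network with $2KH+1$ nodes and speed ratio $M^{4KH}$;*
- *disjoint finite index sets $W_1,\dots,W_K$, and a score $Z_g(i)\in[0,M]$ for each path $g$ and index $i\in\bigcup_kW_k$;*
- *an $|I|$-layer task $A_I$ and a path $P_I$ for each nonempty $I\subseteq\bigcup_kW_k$ that meets each $W_k$ at most once.*

*These objects have three properties.*

1. *$d(g,A_I)\ge\sum_{i\in I}Z_g(i)$ for every path $g$.*
2. *$d(P_I,A_J)\le(1+\epsilon)|J|$ for every nonempty $J\subseteq I$.*
3. *For every set $\mathcal G$ of at most $G$ paths and every $k$, some distribution $\mu_k$ on $W_k$ satisfies $\mathbb E_{i\sim\mu_k}Z_g(i)\ge\beta$ for all $g\in\mathcal G$. When $G=\infty$, the set $\mathcal G$ may contain all paths.*

We can now state the main results.

**Theorem 1.** *Let $G\ge1$ be an integer. Every $\kappa$-network has an $\alpha_G$-cover of size at most $G$. For each $\alpha<\alpha_G$, some $\kappa$-network has no $\alpha$-cover of size at most $G$.*

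**Theorem 2.** *Fix $\kappa>0$ and $\alpha>1$.*

1. *If $\alpha>\gamma$, then $N_\kappa(\alpha;n,\rho)\le\lceil(\gamma+\kappa)/(\alpha-\gamma)\rceil$.*
2. *If $\alpha=\gamma$, then $N_\kappa(\alpha;n,\rho)\le n$, and no constant bounds it for all $n$ and $\rho$.*
3. *If $\alpha<\gamma$, then, as $\min\{n,\log\rho\}\to\infty$,*
$$N_\kappa(\alpha;n,\rho)=2^{\Theta(\min\{n,\log\rho\})},$$
*with implied constants depending only on $\alpha$ and $\kappa$.*

### D. Role of the Assumptions

A2 cannot be dropped. Since $\gamma\to\infty$ as $\kappa\to\infty$, Theorem 2 and Proposition 2 show that general acyclic networks require $2^{\Omega(n)}$ paths for *every* constant factor.

A1, in contrast, does not affect the location of the threshold. Consider tasks whose final output is their smallest data size, as in Proposition 1 of [1].

**Proposition 3.** *Assume only A2, and restrict to tasks with $s_L\le s_l$ for all $l$. Then there is an $\alpha_G$-cover of size at most $nG$ and a $\gamma$-cover of size at most $n^2$.*

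*Proof.* For each $w\ne o$, regard $w$ as the server and cap all speeds at $p_w$. This gives a $\kappa$-network. Take its list from Lemma 2 and extend each listed path by a shortest route from $w$ to $z$. Also include a shortest route from $o$ to $z$. The total number of paths is at most $n\min\{G,n\}$.

Given any path $g$, let $w$ be a fastest node on it, and let $g'$ be the prefix ending at the first visit to $w$. Layers executed after that visit run at least as fast at $w$, and each later link carries at least $s_L$ data. Therefore
$$d(g,A)\ge d(g',A)+s_L\ell(w,z),$$
where $d(g',A)$ is given by (1) with destination $w$. If $w=o$, the added shortest route attains the right side. Otherwise, capping leaves $d(g',A)$ unchanged, and restoring the true speeds cannot increase any delay. So some extended path for $w$ has delay at most $\alpha_Gd(g',A)+s_L\ell(w,z)\le\alpha_Gd(g,A)$. The argument includes $G=\infty$. ∎

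The tasks constructed in Lemma 4 have strictly decreasing data sizes, so they belong to this class. Thus $\gamma$ separates polynomial from exponential lists for these tasks even without A1.

## VI. Implications for Path Switching

Suppose that tasks $A^1,\dots,A^T$ arrive in sequence, with no attacks. An online algorithm knows the network, sees $A^t$, and chooses any path $g^t$. It pays $d(g^t,A^t)$, plus $\tau>0$ if $t\ge2$ and $g^t\ne g^{t-1}$.

The algorithm is *$\alpha$-competitive* if, on every fixed sequence, its expected cost is at most $\alpha$ times the offline minimum of the same cost, plus a constant independent of the sequence. A *$G$-mixture* is a distribution over at most $G$ deterministic algorithms. Thus $G=1$ means deterministic, and $G=\infty$ allows arbitrary randomization.

**Theorem 3.**

1. *Over all $\kappa$-networks and task sequences with nonzero optimal delay,*
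$$\sup\ \frac{\min_g\sum_td(g,A^t)}{\sum_td^*(A^t)}=\gamma.$$
2. *Let $G\le\infty$ and $\tau>0$. Drawing one path from $\mathcal D_G$ and never switching is $\alpha_G$-competitive on every $\kappa$-network. For each $\alpha<\alpha_G$, some $\kappa$-network admits no $\alpha$-competitive $G$-mixture.*

Our results also convert regret bounds into guarantees against per-task routing. Suppose that a learner on the support of $\mathcal D_G$ has total regret $\mathrm{Reg}(T)$ in the sense of [1], again with no attacks. By Lemma 2, its expected delay plus switching cost is at most
$$\alpha_G\sum_{t=1}^Td^*(A^t)+\mathrm{Reg}(T).$$
No choice of $G$ candidates allows a smaller leading constant on all $\kappa$-networks with a sublinear additive term, because a task left uncovered in Theorem 1 can be repeated indefinitely.

## VII. Conclusion

We determined how well $G$ paths can serve all DNNs. With symmetric links and a fast server, one path achieves a factor of about $5.83$, and a few paths come close to $3.59$. Going below that threshold requires exponentially many. The same constants govern the fixed-path benchmark and online routing with switching costs.

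These are worst-case results for the additive delay model. The hard networks have widely spread speeds, and a particular deployment may admit much better lists. Our construction also assumes that the link rates and the speed ranking are known. Learning a good list from end-to-end feedback under attacks remains open.

## Appendix

### Proof of Lemma 1

Fix $\theta>0$. The maximized expression vanishes at $\Delta=0$ and as $\Delta\to\infty$. Its stationary points satisfy
$$\frac{e^{\theta\Delta}-1}{\theta}=1+\kappa e^{-\Delta}.$$
For $\Delta>0$, the left side increases strictly in both variables, and the right side decreases in $\Delta$. The maximizer $\Delta(\theta)$ is therefore unique and decreasing in $\theta$. It is smooth by the implicit function theorem. At this maximizer,
$$\psi'(\theta)=e^{-\theta\Delta}\cdot\frac{\Delta}{\kappa+e^\Delta}>0.$$

The first factor decreases in $\theta$, because $e^{\theta\Delta}=1+\theta(1+\kappa e^{-\Delta})$ increases. For the second factor, stationarity gives $\Delta<1+\kappa e^{-\Delta}$. This is exactly the condition for $\Delta/(\kappa+e^\Delta)$ to have positive derivative in $\Delta$, so the second factor also decreases in $\theta$. Hence $\psi$ is concave on $(0,\infty)$. The bound $0\le\psi(\theta)\le\theta/\gamma$ gives continuity at $0$.

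Substituting $a=e^\Delta$ yields the formula for $\alpha_G$. Finally, with $x=(\ln a)/G$,
$$\frac{a+\kappa}{G(1-a^{-1/G})}=\frac{a+\kappa}{\ln a}\cdot\frac{x}{1-e^{-x}},\qquad 1+\frac x2\le\frac{x}{1-e^{-x}}\le1+x.$$
The lower estimate follows from $a+\kappa>1+\kappa$. The upper estimate follows by taking $a=\gamma$. ∎

### Proof of Lemma 2

If $v\preceq o$, then $X_{P_\xi}(v)=0$. Otherwise $r(v)>0$. Let $t_k$ be the first radius that is at least $r(v)$, so that $h(t_k)\succeq v$. By A2, traveling from $h(t_{j-1})$ to $h(t_j)$ through $o$ takes length at most $\kappa t_{j-1}+t_j$. Consequently,
$$X_{P_\xi}(v)\le\sum_{j\le k}(\kappa t_{j-1}+t_j)=\frac{a+\kappa}{a-1}\,t_k.\tag{7}$$

For finite $G$, the $G$ possible values of $t_k$ are the integer powers of $a^{1/G}$ in $[r(v),ar(v))$. The $i$-th smallest is at most $a^{i/G}r(v)$, so
$$\mathbb E\,t_k\le\frac{r(v)}G\sum_{i=1}^Ga^{i/G}=\frac{(a-1)\,r(v)}{G(1-a^{-1/G})}.$$
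For $G=\infty$, the variable $\log_a(t_k/r(v))$ is uniform on $[0,1)$, so $\mathbb E\,t_k=(a-1)r(v)/\ln a$. In both cases, $\mathbb E X_{P_\xi}(v)\le\alpha_Gr(v)$.

Let $g^*$ be optimal for $A$, and let $(u_l)$ attain (3) for $g^*$. Using the same nodes in (3) for $P_\xi$, and then applying (2), gives
$$\mathbb E\,d(P_\xi,A)\le\alpha_G\sum_l\sigma_lr(u_l)+\sum_l\frac{c_l}{p_{u_l}}\le\alpha_Gd^*(A).$$

The path $P_\xi$ is determined by the $n-1$ integers $\lceil\log_a\ell(o,v)-\xi\rceil$, $v\ne o$. Each changes at most once as $\xi$ traverses $[0,1)$. Hence at most $n$ paths occur, and at most $G$ when there are $G$ shifts. ∎

### Proof of Lemma 3

Since $Y(u)\ge u$, we may assume $\beta\ge1$. Suppose that $F=\sum_kw_kY_k$ satisfies $F(u)\le\beta u$ throughout $[1,R]$. We derive a contradiction for large $R$.

**Case 1: $G=\infty$.** By (6) and the inequality $a+\kappa\ge\gamma\ln a$, every bid sequence satisfies
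$$\int_1^R\frac{Y(u)}{u^2}\,du+\frac{Y(R)}R=y_1+\sum_{i<m}\Big(\kappa+\frac{y_{i+1}}{y_i}\Big)\ge\gamma\ln y_m-\kappa\ge\gamma\ln R-\kappa.$$
Averaging gives $\beta(\ln R+1)\ge\gamma\ln R-\kappa$, which fails for large $R$.

**Case 2: $G$ finite.** Choose $\eta\in(0,1/G)$ with $(1-\eta)(1-G\eta)\alpha_G>\beta$, and let $R\ge R_0=(\beta^2/\eta)^{1/\eta}$.

List the bids below $R$ from all sequences, with multiplicity, as $t_1\le\dots\le t_J$. Let $k(j)$ be the sequence that owns $t_j$, and let $t_j^+$ be its next bid. Let $\nu(j)$ be the position of that next bid in the list, or $J$ if $t_j^+\ge R$. Define
$$F_0=F(1),\qquad F_j=F_{j-1}+w_{k(j)}(\kappa t_j+t_j^+).$$
By (6), we have $F_0\ge1$, $F_J=F(R)\in[R,\beta R]$, and $F_j\le\lim_{u\downarrow t_j}F(u)\le\beta t_j$. It follows that $F_{\nu(j)}\le\beta t_j^+$, and therefore
$$\beta(F_j-F_{j-1})\ge w_{k(j)}\big(\kappa F_j+F_{\nu(j)}\big).$$
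Put $\delta_j=\ln(F_j/F_{j-1})\ge0$ and $\Delta_j=\ln(F_{\nu(j)}/F_j)\ge0$. Dividing by $F_j$ gives
$$\beta(1-e^{-\delta_j})\ge w_{k(j)}(\kappa+e^{\Delta_j}).\tag{8}$$

Call sequence $k$ *heavy* if $w_k\ge\eta$. Its first bid is at most $F(1)/\eta\le\beta/\eta<R$. That bid thus has a position $j_0$ in the list, and $F_{j_0}\le\beta^2/\eta\le R^\eta\le F_J^\eta$. Telescoping gives
$$\sum_{j:\,k(j)=k}\Delta_j=\ln\frac{F_J}{F_{j_0}}\ge(1-\eta)\ln F_J.$$
For heavy $k$, define
$$\theta_k=\frac{\sum_{j:\,k(j)=k}\delta_j}{\sum_{j:\,k(j)=k}\Delta_j},$$
and set $\theta_k=0$ for all other $k\le G$. Since $\sum_j\delta_j\le\ln F_J$, we have $\sum_k\theta_k\le1/(1-\eta)$.

Average (8) over the listed bids of a heavy sequence $k$, and let $\bar\Delta$ be the mean of its $\Delta_j$. The left side of (8) is concave in $\delta_j$, and the right side is convex in $\Delta_j$. Jensen's inequality gives
$$\beta(1-e^{-\theta_k\bar\Delta})\ge w_k(\kappa+e^{\bar\Delta}),$$
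so $w_k\le\beta\psi(\theta_k)$. The heavy sequences have total weight at least $1-G\eta$. By Lemma 1,
$$1-G\eta\le\beta\sum_{k=1}^G\psi(\theta_k)\le\beta G\,\psi\Big(\frac1{G(1-\eta)}\Big)\le\frac{\beta G\,\psi(1/G)}{1-\eta}=\frac{\beta}{(1-\eta)\alpha_G}.$$
This contradicts the choice of $\eta$. ∎

### Proof of Lemma 4

**Construction.** Choose $\lambda>1$ with $\lambda^2\beta<\alpha_G$. Choose $H$ so large that Lemma 3 applies to $\lambda^2\beta$ with $R=\lambda^H$, and that $(1+\kappa)/(\lambda^H-1)\le\epsilon/2$. Put
$$M=\max\Big\{\frac2\epsilon,\ \frac{\beta(H+1)}{1-1/\lambda}\Big\}.$$

The network is a star with center $o=v_0$ and leaves $v_1,\dots,v_{2KH}=z$. Node $v_i$ has speed $M^{2i}$. The link from $o$ to leaf $v_i$ has length $\lambda^i$, and the reverse link has length $\kappa\lambda^i$. Both A1 and A2 hold. Define
$$W_k=\{(2k-1)H,\dots,2kH\},\qquad Z_g(i)=\min\{M,\lambda^{-i}X_g(v_i)\}.$$
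For $I=\{i_1<\dots<i_L\}$, the task $A_I$ has
$$s_l=\sum_{j>l}\lambda^{-i_j},\qquad c_l=M^{2i_l-1}.$$
Thus $\sigma_l=\lambda^{-i_l}$ for $l\le L$, and $\sigma_{L+1}=0$. The path $P_I$ visits $v_{i_1},\dots,v_{i_L}$ in order through the center, and then goes to $z$ if it is not already there.

**Property 1.** Consider layer $l$ in (3). If $u_l\prec v_{i_l}$, its computation term is at least $M^{2i_l-1}/M^{2i_l-2}=M$. Otherwise, its transmission term is at least $\lambda^{-i_l}X_g(v_{i_l})$. In either case the layer contributes at least $Z_g(i_l)$.

**Property 2.** Distinct elements of $I$ differ by at least $H$. For $i\in I$,
$$\lambda^{-i}X_{P_I}(v_i)=1+(1+\kappa)\sum_{j\in I,\,j<i}\lambda^{j-i}\le1+\frac{1+\kappa}{\lambda^H-1}\le1+\frac\epsilon2.$$
In (3) for $A_J$, choose the node $v_i$ for the layer indexed by $i\in J$. Its computation term is $1/M\le\epsilon/2$.

**Property 3.** Fix $k$ and put $i_0=(2k-1)H$. For a path $g$, take its records $v_j$ with $j\ge i_0$, up to and including the first with $j\ge i_0+H$. The numbers $\lambda^{j-i_0}$ form a bid sequence for $R$. Denote its cost by $Y_g$. Before reaching a record, the path makes a round trip from $o$ to each earlier record leaf. Hence
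$$X_g(v_{i_0+q})\ge\lambda^{i_0}Y_g(\lambda^q),\qquad q=0,\dots,H.\tag{9}$$

Only finitely many bid sequences arise from $\mathcal G$. For any convex combination $F$ of their costs, Lemma 3 provides $u\in[1,R]$ with $F(u)>\lambda^2\beta u$. Round $u$ up to a power $\lambda^q$. Since $F$ is non-decreasing, $\lambda^{-q}F(\lambda^q)>\lambda\beta$.

Apply the minimax theorem to the finite matrix with entries $\lambda^{-q}Y_g(\lambda^q)$. Together with (9), it gives a distribution $\mu$ on $W_k$ such that
$$\mathbb E_{i\sim\mu}\,\lambda^{-i}X_g(v_i)\ge\lambda\beta\qquad\text{for all }g\in\mathcal G.$$
Let $\mu_k$ draw from $\mu$ with probability $1/\lambda$, and uniformly from $W_k$ otherwise. Fix $g\in\mathcal G$. If $Z_g(i)<M$ throughout $W_k$, the last inequality gives $\mathbb E_{\mu_k}Z_g\ge\beta$. If $Z_g(i)=M$ for some $i\in W_k$, that index alone contributes at least $M(1-1/\lambda)/(H+1)\ge\beta$. ∎

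### Proof of Theorem 1

The upper bound follows from Lemma 2, since the best path in the support is no worse than the average.

For the lower bound we allow $G=\infty$, for later use. Given $\alpha<\alpha_G$, choose $0<\beta<\alpha_G$ and $0<\epsilon<1$ with $\beta-\epsilon>\alpha(1+\epsilon)$. Take the network of Lemma 4. Let $\mathcal G$ be a finite set of at most $G$ paths.

Draw $i_k\sim\mu_k$ independently for $k=1,\dots,K$, and put $I=\{i_1,\dots,i_K\}$. For each $g\in\mathcal G$, the scores $Z_g(i_k)$ are independent, lie in $[0,M]$, and have means at least $\beta$. Property 1 and Hoeffding's inequality give
$$\Pr\big[d(g,A_I)\le(\beta-\epsilon)K\big]\le e^{-2K\epsilon^2/M^2}.$$
Suppose that
$$|\mathcal G|<e^{2K\epsilon^2/M^2}.\tag{10}$$
By a union bound, some $I$ has $d(g,A_I)>(\beta-\epsilon)K$ for every $g\in\mathcal G$. Property 2 gives $d^*(A_I)\le(1+\epsilon)K$, so $\mathcal G$ is not an $\alpha$-cover.

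The number $M$ does not depend on $K$. For finite $G$, we can therefore choose $K$ so that (10) holds for every set of at most $G$ paths. ∎

### Proof of Theorem 2

Part 1 follows from Lemma 1 and Theorem 1. Part 2 follows from Lemma 2 with $G=\infty$, together with Theorem 1 and the fact that $\alpha_G>\gamma$ for every finite $G$.

For the lower bound in Part 3, use the preceding proof with $G=\infty$. The constants $H$, $M$ and $\epsilon$ depend only on $\alpha$ and $\kappa$. Take the largest $K$ with $2KH+1\le n$ and $M^{4KH}\le\rho$. Then $K=\Omega(\min\{n,\log\rho\})$, and no set satisfying (10) is an $\alpha$-cover.

For the upper bound, Proposition 2 gives $N_\kappa\le2^{n-2}$. It remains to prove $N_\kappa\le(2\rho)^C$ for some $C=C(\alpha,\kappa)$. Now define $\epsilon>0$ by $(1+\epsilon)^2=\alpha$.

**Step 1: Rounding the speeds.** Set $z^-=z$. For $v\ne z$ with $p_v<(1+\epsilon)p_o$, set $v^-=o$. Each remaining node has its speed in an interval $[p_o(1+\epsilon)^i,p_o(1+\epsilon)^{i+1})$ with $i\ge1$. Let $v^-$ be the $\preceq$-least node with speed in that interval.

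The map $v\mapsto v^-$ preserves $\preceq$, and
$$p_v\le(1+\epsilon)p_{v^-},\qquad X_g(v^-)\le X_g(v)\quad\text{for every path }g.\tag{11}$$
Let $\mathcal U$ be its image with $o$ removed. Then $|\mathcal U|\le1+\log_{1+\epsilon}\rho$. Each $u\in\mathcal U$ satisfies $u\succ o$, so $r(u)>0$.

**Step 2: Inserting detours.** Put $a=\max\{2,e^{2(1+\kappa)/\epsilon}\}$ and $B=(5+4\kappa)a$. Call a path $g$ *regular* if $X_g(u)\le Br(u)$ for all $u\in\mathcal U$. We claim that for every path $g$ there is a random regular path $g'$ with
$$\mathbb E X_{g'}(v)\le(1+\epsilon)X_g(v)\qquad\text{for all }v.\tag{12}$$

Let $t_k=a^{k+\xi}$ with $\xi$ uniform on $[0,1)$. Consider the finitely many $k$ with $t_k<X_g(z)$ and $h(t_k)\ne o$. For each, take the last position $i$ of $g$ with $x_i\le t_k$, and insert there the detour
$$g_i\to o\to h(t_k)\to o\to g_i$$
along shortest routes. By A2, its length is at most $2(1+\kappa)t_k$. Detours at the same position are taken in increasing order of $k$. Let $g'$ be the resulting walk, cut at its first visit to $z$.

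A position of $g$ at distance $x>0$ is delayed only by detours with $t_k<x$. Moreover,
$$\mathbb E\sum_{k:\,t_k<x}t_k=\int_{-\infty}^{\log_ax}a^y\,dy=\frac{x}{\ln a}.$$
Since $2(1+\kappa)/\ln a\le\epsilon$, this proves (12).

To check regularity, fix $u\in\mathcal U$ and let $t_k$ be the first radius that is at least $r(u)$. Either detour $k$ is inserted and visits $h(t_k)\succeq u$, or $g$ reaches $z$ within length $t_k$. In both cases, using $a\ge2$,
$$X_{g'}(u)\le t_k+2(1+\kappa)\sum_{j\le k}t_j\le(5+4\kappa)t_k\le Br(u).$$

**Step 3: Rounding the profiles.** The *type* of a regular path $g$ is the vector
$$\big(\lfloor\log_{1+\epsilon}(X_g(u)/r(u))\rfloor\big)_{u\in\mathcal U}.$$
Keep one regular path of each type that occurs. By (2) and regularity, the number kept is at most $(1+\log_{1+\epsilon}B)^{|\mathcal U|}\le(2\rho)^C$ for a suitable $C=C(\alpha,\kappa)$.

Given a task $A$, let $g$ be optimal and let $(u_l)$ attain (3) for $g$. Draw $g'$ as in Step 2, and let $g''$ be the kept path of the same type. Then $X_{g''}\le(1+\epsilon)X_{g'}$ on $\mathcal U\cup\{o\}$. Use the nodes $u_l^-$ in (3) for $g''$. By (11) and (12),
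$$\mathbb E\,d(g'',A)\le(1+\epsilon)^2\sum_l\sigma_lX_g(u_l)+(1+\epsilon)\sum_l\frac{c_l}{p_{u_l}}\le\alpha\,d^*(A).$$
Some kept path therefore has delay at most $\alpha d^*(A)$. ∎

### Proof of Theorem 3

Summing Lemma 2 over the tasks proves the upper bounds in both parts. For Part 2, note that the offline cost is at least $\sum_td^*(A^t)$.

**Lower bound for Part 1.** Apply Lemma 4 with $G=\infty$, $K=1$ and $\mathcal G$ the set of all paths. For each $i\in W_1$, include the task $A_{\{i\}}$ scaled by $\mu_1(i)$. By Properties 1 and 3, every fixed path has total delay at least $\beta$. By Property 2, the optimal delays sum to at most $1+\epsilon$. Let $\beta\uparrow\gamma$ and $\epsilon\downarrow0$.

**Lower bound for Part 2.** Choose $0<\beta<\alpha_G$ and $0<\epsilon<1$ with $\beta>\alpha(1+2\epsilon)$. Apply Lemma 4 with $K\ge M/\epsilon$, and fix a $G$-mixture. We build a sequence in phases of $K$ rounds. Round $k$ of each phase presents a task $A_{\{i\}}$ with $i\in W_k$, scaled by $\tau/M$.

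The index in the very first round is arbitrary. In a round $t\ge2$, the tasks fixed so far determine the distribution of $g^{t-1}$, whose support has at most $G$ paths. Averaging Property 3 over this distribution gives an index $i\in W_k$ with $\mathbb E Z_{g^{t-1}}(i)\ge\beta$. We choose that index. The sequence depends on the algorithm but not on its random choices.

If the algorithm keeps its path in round $t$, it pays at least $(\tau/M)Z_{g^{t-1}}(i)$ by Property 1. If it switches, it pays at least $\tau$, which is no smaller because $Z_{g^{t-1}}(i)\le M$. Over $T$ rounds, with $T$ a multiple of $K$, its expected cost is therefore at least $(\tau/M)\beta(T-1)$.

An offline algorithm can use $P_I$ throughout each phase, where $I$ is that phase's set of indices. By Property 2, it pays at most
$$\frac TK\,\tau+\frac\tau M(1+\epsilon)T\le\frac\tau M(1+2\epsilon)T.$$
Since $\beta>\alpha(1+2\epsilon)$, letting $T\to\infty$ shows that the mixture is not $\alpha$-competitive. ∎
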